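# A sharp threshold for Nesterov acceleration of the proximal gradient method with double inertial Mann steps

Claude

*Autonomous unpublished manuscript*

## Abstract

We apply the Mann iteration with two inertial steps and a constant relaxation $\eta$ to the proximal gradient mapping of a convex minimization problem. The total inertia is Nesterov's, so it is not summable. We prove that the product of the step size and the Lipschitz constant has a sharp threshold. Below it, on every convex problem with a solution, the values converge at the rate $O(1/n^2)$ and the iterates converge weakly. Above it, the method diverges exponentially on some finite-dimensional strongly convex problem. With equal inertial parameters, the threshold is asymptotic to $2\eta$ as $\eta\to0$, so under-relaxation can make FISTA diverge. One choice of unequal parameters gives the threshold $4/(2+\eta)$ exactly, and another makes it tend to infinity as $\eta\to0$.

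**Mathematics Subject Classification:** 47H10; 65K05; 90C25

**Keywords:** Proximal gradient method; Mann iteration; Double inertial steps; Nesterov acceleration; Periodic orbits

## 1 Introduction

Many models in signal and image processing, including the LASSO [1], can be treated either as minimization problems or as fixed point problems. The first view leads to momentum, and the second to averaging. Algorithms often combine the two, in the hope of obtaining both speed and stability.

The basic tool for minimizing a smooth function plus a nonsmooth one is the proximal gradient method [2]. Adding the inertia of Nesterov [3] gives FISTA [4], whose values converge at the rate $O(1/n^2)$. Chambolle and Dossal [5] proved weak convergence of the iterates for slightly smaller inertia. Convergence for the original parameters was obtained in 2025 through the work of Jang and Ryu [6] and Boţ, Fadili, and Nguyen [7].

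Let $\mathcal H$ be a real Hilbert space. We consider the problem

$$\min_{x\in\mathcal H}F(x):=f(x)+g(x),\tag{1.1}$$

where $f$ is convex with an $L$-Lipschitz gradient and $g$ is proper, lower semicontinuous (l.s.c.), and convex. For any $c>0$, it is equivalent to the fixed point problem

$$x=Tx,\qquad T:=\operatorname{prox}_{cg}(I-c\nabla f).\tag{1.2}$$

The mapping $T$ is nonexpansive if $cL\le2$. If $cL<4$ and a solution exists, it is still demicontractive: for some $k<1$, we have $\|Tx-p\|^2\le\|x-p\|^2+k\|x-Tx\|^2$ for all $x$ and all fixed points $p$ (see [8]).

The Mann iteration [9] averages the current point with its image. Maingé [10] added an inertial step. Dong, Cho, and Rassias [11] allowed different inertial parameters in the two terms of the average. More recently, Mouktonglang, Chaiwino, and Suparatulatorn [12] combined two successive extrapolations, a Tseng step, and a Mann step for a demicontractive mapping. They proved weak convergence for summable inertial parameters. In their experiment, $T$ is the mapping (1.2), and the FISTA parameters are used for 1500 iterations and then replaced by $1/n^2$.

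This raises two questions. Can a Mann step be combined with Nesterov's inertia for all $n$, keeping the rate $O(1/n^2)$? Does a second inertial parameter achieve anything that one cannot? For general $f$ and $g$, the convergence theorems for relaxed iterations known to us assume summability, keep the inertia away from $1$, or let the relaxation vanish [10–13].

We answer both questions for the iteration of [11] applied to (1.2), with a constant relaxation $\eta$ and no Tseng step. Theorem 3.2 shows that, apart from one threshold value of $cL$, the method is either accelerated on all convex problems or exponentially divergent on some problem. The only obstruction to acceleration is a periodic orbit of the limiting iteration. Theorem 3.3 locates the threshold, with the following consequences.

- With equal parameters and the standard step $c=1/L$, the method is accelerated for $1/2\le\eta\le1$ and can diverge for $\eta\le0.16$.
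- With equal parameters, no $\eta\in(0,1]$ gives convergence on all problems when $cL>32/9$, although $T$ is demicontractive for $cL<4$.
- With a suitable $\eta$ and unequal parameters, the method is accelerated for any prescribed value of $cL$.

We use the multipliers of Zames and Falb [14] and Willems and Brockett [15], which Lessard, Recht, and Packard [16] brought into optimization. The closest precedent for our duality argument is the exactness theorem of Kharitenko and Scherer [17] for time-invariant feedback systems. Periodic and spiral orbits have been used to analyze the heavy-ball method on smooth strongly convex functions [18–20]. Here there are two functions, the coefficients vary with $n$, and the limiting linear system has a double pole at $1$. The main new step is to derive the critical rate $O(1/n^2)$ from the absence of periodic orbits. The weights in that step follow [21], and the weak convergence argument uses the idea of [6, 7].

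## 2 Preliminaries

This section collects the tools for the main proof. The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

**Definition 2.1** A family of triples $(x_i,d_i,h_i)\in\mathcal H\times\mathcal H\times\mathbb R$ is *consistent* if
$$\Delta_{ij}:=h_j-h_i-\langle d_i,x_j-x_i\rangle\ge0\quad\text{for all }i,j.$$

**Lemma 2.2** [22, 23] *Let $\ell>0$.*

*(i) If $f$ is convex with an $\ell$-Lipschitz gradient, then the triples*
$$\Big(w-\tfrac1\ell\nabla f(w),\ \nabla f(w),\ f(w)-\tfrac1{2\ell}\|\nabla f(w)\|^2\Big),\qquad w\in\mathcal H,$$
*are consistent.*

*(ii) If $\Delta_{ij}\ge\lambda\|x_i-x_j\|^2$ for all $i,j$, where $\lambda\ge0$, then*
$$h(x)=\sup_i\{h_i+\langle d_i,x-x_i\rangle+\lambda\|x-x_i\|^2\}$$
*is proper, l.s.c., and convex, with $h(x_i)=h_i$ and $d_i\in\partial h(x_i)$. Its envelope $f(w)=\min_x\{h(x)+\frac\ell2\|w-x\|^2\}$ is convex, has an $\ell$-Lipschitz gradient, and satisfies $\nabla f(x_i+d_i/\ell)=d_i$. Both functions are strongly convex if $\lambda>0$.*

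Let $z=e^{i\omega}$ range over the unit circle, and put $D=1-z^{-1}$. Laurent polynomials act on sequences by $(z^kx)_n=x_{n+k}$.

**Definition 2.3** A *multiplier* is a function
$$M(z)=\mu_\infty+\sum_{k\ne0}\mu_k(1-z^{-k})$$
with nonnegative summable weights. Its moments, when they exist, are $m_j=\sum_kk^j\mu_k$. It is *finite* if $\mu_\infty=0$ and only finitely many weights are nonzero. In that case $M^\flat:=M/(z-1)$ is a Laurent polynomial with $M^\flat(1)=m_1$.

**Lemma 2.4** [24, Fejér–Riesz] *A square matrix of Laurent polynomials that is positive semidefinite on the unit circle equals $B(z)^*B(z)$ there, for some matrix polynomial $B$.*

The next lemma plays the role of the factorization of noncausal multipliers in [14].

**Lemma 2.5** *Let $M$ be a finite multiplier with $m_1=1$ and $\mu_k=0$ for $|k|>J$. Suppose that the triples $(x_m,d_m,h_m)$, $|m-n|\le J$, together with $(0,0,0)$, are consistent. Then there is an exponentially decaying continuation $\{d_m\}_{m>n+J}$ such that*
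$$\sum_{m\ge n}\langle d_m,(Mx)_m\rangle\ge-(M^\flat h)_n$$
*for every continuation of $\{x_m\}$ with at most linear growth.*

*Proof* Start a random walk at $m>n+J$, with step probabilities proportional to $\mu_k$. Stop it at its first position $j\le n+J$. Let $d_m$ be the expectation of $d_j$, with the value $0$ if the walk never stops. The steps are bounded and have positive mean, so $d_m$ decays exponentially. Moreover,
$$\sum_k\mu_k(d_m-d_{m+k})=0\qquad(m>n+J).$$
This expression is the coefficient of $x_m$ in the series. Hence the sum does not depend on the continuation of $x$, and we may choose a convenient one.

Let $h\ge0$ be the polyhedral function of Lemma 2.2(ii) with $\lambda=0$. Each new $d_m$ is a convex combination of its slopes. Thus $h-\langle d_m,\cdot\rangle$ is bounded below and attains its minimum at some $x_m$. Since $\partial h$ takes finitely many values, we can choose these points from a finite set. Put $h_m=h(x_m)$. Convexity gives
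$$\sum_{m=n}^{n'-1}\langle d_m,(Mx)_m\rangle\ge\sum_{m=n}^{n'-1}(Mh)_m=(M^\flat h)_{n'}-(M^\flat h)_n.$$
The sequence $\{h_m\}$ is bounded and nonnegative, and $M^\flat(1)=1$. Taking Cesàro means in $n'$ proves the result. $\square$

**Lemma 2.6** *Let $M,N$ be multipliers that vanish at $1$, have finite second moments, and have positive weights at $k=-1,1,2$. Suppose that $\Psi=(M-N)/D^3$ is bounded. Then, for large $J$, there are finite multipliers $M_J,N_J$ with the same first two moments as $M,N$ such that*
$$\frac{M_J-M}{|D|^2}\to0,\qquad\frac{N_J-N}{|D|^2}\to0\quad\text{uniformly},\qquad\frac{M_J-N_J}{D^3}=k_J*\Psi,$$
*where $\{k_J\}$ is a nonnegative approximate identity on the circle.*

*Proof* Since $\Psi$ is bounded, $M$ and $N$ have common moments $m_1,m_2$. Put
$$\Pi=\tfrac{m_1}2(z-z^{-1})+\tfrac{m_2}2|D|^2.$$
The coefficients of $z^{-k}$ in $M-\Pi$ have vanishing moments of orders $0,1,2$. Their threefold partial sums are therefore
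$$\psi_t=\sum_{k\ge t+3}\binom{k-t-1}{2}\mu_k\quad(t\ge-1),\qquad\psi_t=-\sum_{k\le t}\binom{t-k+2}{2}\mu_k\quad(t\le-2).$$
This sequence tends monotonically to $0$ at both ends, so $D\psi$ is absolutely summable.

Call a sequence *3-monotone* if its forward difference of order $j$, multiplied by $(-1)^j$, is nonnegative for $j=0,1,2,3$. By the Leibniz rule, products preserve this property. The sequences $\{\psi_t\}_{t\ge0}$ and $\{-\psi_{-t}\}_{t\ge2}$ are 3-monotone. So is $\chi_t=(1-|t|/J)_+^2$ for $t\ge0$. Define
$$M_J=\Pi+D^3\sum_t\chi_t\psi_tz^{-t}.$$
Its coefficient of $z^{-k}$ is nonpositive for $k\ge3$ and $k\le-2$. For $k=-1,1,2$, the coefficient tends to $-\mu_k<0$. Hence $M_J$ is a finite multiplier for large $J$, with moments $m_1,m_2$.

The sequence $D\chi$ is bounded by $2/J$ and vanishes for $|t|>J$. Since $\psi_t\to0$, it follows that $D(\chi\psi)\to D\psi$ in $\ell^1$. This gives the uniform convergence. Define $N_J$ in the same way.

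The Fourier coefficients of $\Psi$ equal $\psi^M-\psi^N$, because both sequences tend to zero and have the same third differences. The last assertion therefore holds with $k_J=\sum_t\chi_tz^{-t}$, which is the convolution of two Fejér kernels. $\square$

## 3 Main result

The first two conditions below concern the problem, and the third concerns the method.

*Condition 1.* $f:\mathcal H\to\mathbb R$ is convex with an $L$-Lipschitz gradient, where $L>0$, and $g:\mathcal H\to(-\infty,+\infty]$ is proper, l.s.c., and convex.

*Condition 2.* $F=f+g$ has a minimizer.

*Condition 3.* $0<\eta\le1$, $\zeta>1/2$, and $\eta(2\zeta+1)<4$.

---

**Algorithm 1** Double inertial Mann proximal gradient algorithm

*Initialization:* Choose $s_0,s_1\in\mathcal H$, $c>0$, $\{\theta_n\}\subset\mathbb R$, and $\{\zeta_n\}\subset[0,\infty)$.

*Iterative steps:* For $n\ge1$, compute
$$\begin{aligned}u_n&=s_n+\theta_n(s_n-s_{n-1}),\\ w_n&=s_n+\zeta_n(s_n-s_{n-1}),\\ y_n&=\operatorname{prox}_{cg}(w_n-c\nabla f(w_n)),\\ s_{n+1}&=(1-\eta)u_n+\eta y_n.\end{aligned}$$

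---

*Remark 3.1* In terms of the *total inertia* $\beta_n=(1-\eta)\theta_n+\eta\zeta_n$, the algorithm reads
$$s_{n+1}=s_n+\beta_n(s_n-s_{n-1})-\eta(w_n-Tw_n).\tag{3.1}$$
The FISTA parameters $(t_{n-1}-1)/t_n$, where $t_0=1$ and $t_n=\big(1+\sqrt{1+4t_{n-1}^2}\big)/2$, equal $1-3/n+O(n^{-2}\log n)$. They therefore satisfy (C2) below. Equal parameters $\theta_n=\zeta_n$ correspond to $\zeta=1$ in (C1).

We now define the threshold. For multipliers $M,N$ and $z\ne1$, put
$$K=-\frac{\eta(1+\zeta D)}{|D|^2},\qquad X=N(K+1),\qquad Y=MK.$$
A pair $(M,N)\ne(0,0)$ is a *certificate for $\ell>0$* if
$$\operatorname{Re}X\ge0\quad\text{and}\quad\ell\,|X-Y|^2\le4\operatorname{Re}M\operatorname{Re}X\qquad(|z|=1,\ z\ne1).\tag{3.2}$$
Equivalently, the Hermitian forms
$$Q_z(a,G)=\tfrac1\ell\operatorname{Re}M\,|a|^2-\operatorname{Re}\big((X-Y)\bar aG\big)+\operatorname{Re}X\,|G|^2$$
are nonnegative on $\mathbb C^2$. Let $\ell^*=\ell^*(\eta,\zeta)$ be the supremum of the numbers $\ell$ that have a certificate.

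**Theorem 3.2** *Let Condition 3 hold, and assume that*

(C1) $\zeta_n=\zeta+O(1/n)$;

(C2) $\beta_n=1-\alpha/n+O(n^{-1-\delta})$ *for some $\alpha\ge3$ and $\delta\in(0,1]$.*

*Then $0<\ell^*\le\bar\ell:=4/(\eta(2\zeta+1))$, and the following statements hold.*

*(i) Let $cL<\ell^*$. For every problem satisfying Conditions 1 and 2, the sequence $\{s_n\}$ converges weakly to a minimizer. Moreover,*
$$F(y_n)-\min F\le\frac{CR^2}{c\,n^2},\qquad\sum_{n\ge1}n^2\|w_n-Tw_n\|^2\le CR^2.$$
*Here $R=\|s_0-s^*\|+\|s_1-s^*\|$ for any minimizer $s^*$, and $C$ depends only on $cL$, $\eta$, $\{\theta_n\}$, and $\{\zeta_n\}$.*

*(ii) Let $cL>\ell^*$. There are a finite-dimensional space, strongly convex functions $f,g$ satisfying Conditions 1 and 2, a starting point $s_0=s_1$, and $\rho>1$ such that $\liminf_n\rho^{-n}\|s_n\|>0$.*

*(iii) The number $\ell^*$ is the infimum of the values $cL$ for which (3.1), with $\beta_n\equiv1$ and $\zeta_n\equiv\zeta$, has a nonconstant periodic orbit on some problem satisfying Conditions 1 and 2.*

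*Proof* Replacing $(f,g)$ by $(cf,cg)$, we may assume that the step size is $1$ and the Lipschitz constant is $\ell=cL$. Condition 3 gives
$$\operatorname{Re}\big(D(K+1)\big)=\eta\big(\zeta\cos\omega-\tfrac12\big)+1-\cos\omega\ge\kappa.\tag{3.3}$$
Since $|D|^2=2\operatorname{Re}D$, the pair $(D,D)$ is a certificate for all sufficiently small numbers. Thus $\ell^*>0$. We divide the rest of the proof into claims.

*Claim 1.* In every certificate, $M(1)=N(1)=0$, $M-N=O(|D|^3)$, and $\operatorname{Re}M\ge\kappa|D|^2$. The two multipliers have common finite moments satisfying $0<m_2\le2\zeta m_1$.

Near $z=1$, we have $K+1=-\eta|D|^{-2}(1+O(|D|))$. Thus $\operatorname{Re}X\ge0$ gives $\operatorname{Re}N\le C|D||N|$, and so $N(1)=0$. The Cauchy–Schwarz inequality then gives $|N|^2\le C\operatorname{Re}N$. Consequently,
$$|N|\le C|D|,\qquad\operatorname{Re}N\le C|D|^2,\qquad\operatorname{Re}X\le C.$$
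From $(M-N)K=Y-X+N$ and (3.2), we get
$$|M-N|\le C|D|^2\big(|N|+\sqrt{\operatorname{Re}M}\big).$$
This yields first $\operatorname{Re}M\le C|D|^2$ and then $M-N=O(|D|^3)$.

By Fatou's lemma, the second moments are finite. Both multipliers therefore have the same expansion $im_1\omega+m_2\omega^2/2+o(\omega^2)$, and $m_2>0$ because the pair is nonzero. As $\omega\to0$, we have $\operatorname{Re}X\to\eta(\zeta m_1-m_2/2)$, so $m_2\le2\zeta m_1$.

Suppose that $M$ and $N$ have a common zero $z_0\ne1$. Then $z_0^k=1$ whenever one of the weights at $k$ is positive, so both multipliers are invariant under $z\mapsto z_0z$. At $z_0e^{i\omega}$, we obtain
$$|X-Y|\sim m_1|\omega|,\qquad\operatorname{Re}M\operatorname{Re}X=O(|\omega|^3),$$
contrary to (3.2).

If $\operatorname{Re}M(z_0)=0$ for some $z_0\ne1$, then $M(z_0)=0$, and (3.2) gives $X(z_0)=0$. By (3.3), $N(z_0)=0$, which we have just excluded. Hence $\operatorname{Re}M/|D|^2$ extends to a positive continuous function on the circle.

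*Claim 2.* If $\ell<\ell^*$, there are finite multipliers $M,N$ with $m_1=1$ such that $D^3$ divides $M-N$ and
$$Q_z(a,G)\ge\kappa(|Da|^2+|G|^2)\qquad(z\ne1).\tag{3.4}$$

Take a certificate $(M,N)$ for some $\ell_1>\ell$. Put $M_0=D+t(|D|^2+|1-z^2|^2)$, with $t>0$ so small that $\operatorname{Re}(M_0(K+1))\ge\kappa$. The form of the pair $(M+t'M_0,N+t'M_0)$ at $\ell$ is at least
$$\big(\tfrac1\ell-\tfrac1{\ell_1}\big)\operatorname{Re}M\,|a|^2+t'\big(\kappa|G|^2-C|Da||G|\big).$$
By Claim 1, this pair satisfies (3.4) for small $t'>0$. Rescale it so that $m_1=1$. It meets the hypotheses of Lemma 2.6.

In the variables $(Da,G)$, the coefficients of its form are
$$\frac{\operatorname{Re}M}{\ell|D|^2},\qquad\frac{X-Y}{\bar D}=\frac N{\bar D}+\eta(1+\zeta D)z^{-2}\Psi,\qquad\operatorname{Re}X.$$
Apart from the bounded function $\Psi$, all functions here extend continuously to $z=1$. Convolving the coefficients with $k_J$ preserves the lower bound on the form. By Lemma 2.6 and uniform continuity, the convolved coefficients differ from those of $(M_J,N_J)$ by a uniform $o(1)$. This proves the claim.

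In what follows, we consider sequences $s,a,G,r,r'$ in $\mathcal H$ such that, with $v=Ds$,
$$\begin{gathered}v_{n+1}=v_n-\eta G_n-r_n,\\ w=s+\zeta v+r',\qquad x=w-a/\ell,\qquad y=w-G,\qquad b=G-a.\end{gathered}\tag{3.5}$$
Put
$$q_n=\langle a_n,(Mx)_n\rangle+\langle b_n,(Ny)_n\rangle.$$
In the real plane $\mathbb C$, with $r=r'=0$ and $z\neq1$, system (3.5) has the solutions
$$a_n=az^n,\qquad G_n=Gz^n,\qquad s_n=\eta Gz^n/|D|^2.$$
We call them *modes*. On a mode, $w_n=-KGz^n$ and
$$q_n=-Q_z(a,G).\tag{3.6}$$
Finally, write $\xi=(Da,G)$ and $\mathbf r=(r,r')$. For an integer $J$, set $|\xi|_n^2=\sum_{|j|\le J}\|\xi_{n+j}\|^2$, define $|\mathbf r|_n$ likewise, and put $\varepsilon_n=|\xi|_n+|\mathbf r|_n$.

*Claim 3.* Let $M,N$ be as in Claim 2. For sufficiently large $J$, there is a quadratic form $W_n$ in $v_n$, $a_n$, and $(\xi_{n+j},\mathbf r_{n+j})_{|j|\le J}$, with fixed scalar coefficients, such that every solution of (3.5) satisfies
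$$q_n\le W_n-W_{n+1}-\tfrac1\eta\langle r_n,v_n\rangle-\kappa|\xi|_n^2+C|\mathbf r|_n^2,\tag{3.7}$$
$$W_n=\tfrac1{2\eta}\|v_n\|^2+\tfrac1{2\ell}\|a_n\|^2+O\big(\varepsilon_n(\varepsilon_n+\|a_n\|)\big).\tag{3.8}$$

Call a sequence *small* if it is a fixed finite linear combination of shifts of the components of $\xi$ and $\mathbf r$. The sequences $Dv$, $Dw-v$, $Dx-v$, and $Dy-v$ are small. Since $D^2$ divides $N-D$, so is $Ny-v$. Since $D^3$ divides $M-N$, we can write $(M-N)w+NG=Dp$ with $p$ small. Now
$$q_n=\langle a_n,(Dp)_n\rangle-\tfrac1\ell\langle a_n,(Ma)_n\rangle+\langle G_n,(Ny)_n\rangle,$$
and
$$\begin{aligned}\langle a_n,(Dp)_n\rangle&=\langle a_{n+1},p_n\rangle-\langle a_n,p_{n-1}\rangle-\langle a_{n+1}-a_n,p_n\rangle,\\ 2\langle a_n,(Ma)_n\rangle&=(M\|a\|^2)_n+\textstyle\sum_k\mu_k\|a_n-a_{n-k}\|^2,\\ 2\eta\langle G_n,v_n\rangle&=\|v_n\|^2-\|v_{n+1}\|^2+\|\eta G_n+r_n\|^2-2\langle r_n,v_n\rangle.\end{aligned}$$
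Thus $q_n=W_n-W_{n+1}-\langle r_n,v_n\rangle/\eta-\mathcal Q_n$, where $\mathcal Q_n$ is a quadratic form in small sequences and, provisionally,
$$W_n=\tfrac1{2\eta}\|v_n\|^2+\tfrac1{2\ell}(M^\flat\|a\|^2)_n-\langle a_n,p_{n-1}\rangle.$$

Shifting both indices in a term of $\mathcal Q_n$ changes it by a telescoping difference. We may move such differences into $W_n$ without affecting (3.8). Up to these differences, the part of $\mathcal Q_n$ involving only $\xi$ is determined by its $2\times2$ matrix symbol.

On a mode, $W_n$ is constant. Hence (3.6) identifies this symbol with $Q_z$ in the variables $(Da,G)$. By (3.4) and Lemma 2.4, we may replace this part of $\mathcal Q_n$ by $\kappa\|\xi_n\|^2$ plus a sum of squares.

Next, shift each mixed term so that it involves $\xi_n$, and apply Young's inequality. This gives $\mathcal Q_n\ge\kappa\|\xi_n\|^2-C|\mathbf r|_n^2$. Finally, $\|\xi_n\|^2-|\xi|_n^2/(2J+1)$ is also telescoping, which gives (3.7).

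For Claims 4–6, let $\ell<\ell^*$ and consider Algorithm 1. Translate a minimizer to $0$. Moving a linear function from $f$ to $g$ and adding constants does not change $T$. We may therefore assume that $f,g\ge0$ and $f(0)=g(0)=0$. Then (3.5) holds with
$$a_n=\nabla f(w_n),\quad G_n=w_n-y_n,\quad r_n=(1-\beta_n)v_n,\quad r_n'=(\zeta_n-\zeta)v_n,$$
and $b_n\in\partial g(y_n)$.

Put $\varphi_n=f(w_n)-\|a_n\|^2/(2\ell)$ and $\gamma_n=g(y_n)$. Each of the families $(x_n,a_n,\varphi_n)$ and $(y_n,b_n,\gamma_n)$, together with $(0,0,0)$, is consistent. In particular, $\varphi_n\ge0$. Define
$$E_n=W_n+(M^\flat\varphi)_n+(N^\flat\gamma)_n,\qquad e_n=f(w_n)+g(y_n)+\tfrac1{2\eta}\|v_n\|^2.$$
Fix $J$ large enough to cover all shifts used below. All constants, including those implicit in "large $n$", depend only on $\ell$ and the parameters of the method.

*Claim 4.* For large $n$,
$$E_{n+1}\le E_n-\tfrac1\eta(1-\beta_n-Cn^{-2})\|v_n\|^2-\kappa|\xi|_n^2,\tag{3.9}$$
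$$e_n+|\xi|_n^2\le CE_n,\qquad|E_n-e_n|\le C\big(E_n^{1/2}|\xi|_n+E_n/n\big).\tag{3.10}$$

The recursion $v_{m+1}=\beta_mv_m-\eta G_m$, together with (C1) and (C2), gives
$$|\mathbf r|_n\le\tfrac Cn(\|v_n\|+|\xi|_n).$$
Consistency gives $q_n\ge(M\varphi)_n+(N\gamma)_n$. Hence (3.9) follows from (3.7).

For each shift $j$ occurring in $M^\flat$ or $N^\flat$, we have
$$\langle a_n,x_{n+j}-x_n\rangle\le\varphi_{n+j}-\varphi_n\le\langle a_{n+j},x_{n+j}-x_n\rangle,$$
and similarly for $\gamma$. Up to errors $O(\varepsilon_n)$, both $x_{n+j}-x_n$ and $y_{n+j}-y_n$ equal $jv_n$, while $a_{n+j}$ and $-b_{n+j}$ equal $a_n$. Also $\|a_n\|^2\le2\ell e_n$. Thus, up to errors $O(\varepsilon_n(\varepsilon_n+e_n^{1/2}))$,
$$\varphi_{n+j}=\varphi_n+j\langle a_n,v_n\rangle,\qquad\gamma_{n+j}=\gamma_n-j\langle a_n,v_n\rangle.$$
The polynomials $M^\flat$ and $N^\flat$ have the value $1$ and the same derivative at $z=1$. The terms linear in $j$ therefore cancel in $E_n$, and (3.8) gives
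$$|E_n-e_n|\le C\varepsilon_n(\varepsilon_n+e_n^{1/2}),\qquad\varepsilon_n\le C(|\xi|_n+e_n^{1/2}/n).\tag{3.11}$$

It remains to bound $E_n$ from below. Keep the data up to time $n+J$, and continue $a$ and $b$ by Lemma 2.5, using $M$ and $N$, respectively. After that time, set $G=a+b$ and $\mathbf r=0$, and define the other sequences by (3.5).

For this continuation, $v$ is bounded, $x$ and $y$ grow at most linearly, and $\liminf_mW_m\ge0$ by (3.8). Also $\langle r_m,v_m\rangle\ge0$ for $m\ge n$. Summing (3.7) over $m\ge n$ and using Lemma 2.5, we obtain
$$E_n\ge\kappa|\xi|_n^2-C|\mathbf r|_n^2.$$
Hence $|\xi|_n^2\le CE_n+Cn^{-2}e_n$ for large $n$. By (3.11), we also have $e_n\le2E_n+C|\xi|_n^2$. These two inequalities give the first estimate in (3.10). The second then follows from (3.11).

*Claim 5.* With $Z_n=n^2E_n+\|s_n\|^2$ and a suitable $n_0$,
$$\sup_{n\ge n_0}Z_n+\sum_{n\ge n_0}n^2|\xi|_n^2\le CR^2.$$

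Define
$$V_n=\eta n^2E_n+2n\langle v_n,s_n\rangle+(\alpha-1)\|s_n\|^2.$$
By convexity,
$$f(w_n)+g(y_n)\le\langle a_n,w_n\rangle+\langle b_n,y_n\rangle=\langle G_n,s_n\rangle+\langle G_n,\zeta_nv_n-b_n\rangle.$$
This inequality, Claim 4, and (C2) give the following relations, each up to an error $O(|\xi|_nZ_n^{1/2}+n^{-1-\delta}Z_n)$:
$$\begin{aligned}\eta(n+1)^2E_{n+1}-\eta n^2E_n&\le2\eta nE_n-\alpha n\|v_n\|^2-\kappa n^2|\xi|_n^2,\\ 2\eta nE_n&\le n\|v_n\|^2+2\eta n\langle G_n,s_n\rangle,\\ 2(n+1)\langle v_{n+1},s_{n+1}\rangle-2n\langle v_n,s_n\rangle&=2(1-\alpha)\langle v_n,s_n\rangle-2\eta n\langle G_n,s_n\rangle+2n\|v_n\|^2,\\ \|s_{n+1}\|^2-\|s_n\|^2&=2\langle v_n,s_n\rangle.\end{aligned}$$
In $V_{n+1}-V_n$, the inner products cancel, and $n\|v_n\|^2$ has the coefficient $3-\alpha\le0$. Young's inequality now yields
$$V_{n+1}\le V_n-\kappa n^2|\xi|_n^2+Cn^{-1-\delta}Z_n.\tag{3.12}$$

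For $n\ge n_0$, introduce the nondecreasing quantities
$$A_n=\max_{n_0\le j\le n}Z_j+\sum_{j=n_0}^nj^2|\xi|_j^2,\qquad B_n=Z_{n_0}+\|s_{n_0-1}\|^2+n_0^{-\delta/2}A_n.$$
The next constants do not depend on $n_0$. Summing (3.12) gives
$$V_n+\kappa\sum_{j=n_0}^{n-1}j^2|\xi|_j^2\le CB_n.\tag{3.13}$$
For $n_0\le j\le n$, it follows from (3.10) that
$$\tfrac12\|jv_j+2s_j\|^2\le V_j+\eta j^2|E_j-e_j|\le CB_n+CA_n^{1/2}j|\xi|_j.$$
Next, use the identity
$$(j+1)(j+2)s_j-j(j+1)s_{j-1}=(j+1)(jv_j+2s_j).$$
It expresses $s_n$ as a convex combination of $s_{n_0-1}$ and the points $(jv_j+2s_j)/2$, each of the latter having weight at most $2/n$. By convexity and the Cauchy–Schwarz inequality,
$$\|s_n\|^2\le CB_n+Cn^{-1/2}A_n\le CB_n.$$

Since $\|v_n\|^2\le CE_n$, we have $V_n\ge\frac\eta2n^2E_n-C\|s_n\|^2$. Together with (3.13) and $n^2|\xi|_n^2\le CZ_n$, this gives $A_n\le CB_n$. Choose $n_0$ so that $Cn_0^{-\delta/2}\le1/2$. Then
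$$A_n\le C(Z_{n_0}+\|s_{n_0-1}\|^2).$$

The mapping $T$ is $(1+\ell)$-Lipschitz and fixes $0$. Thus all vectors with indices at most $n_0+J$ have norm $O(R)$. For these indices, $f(w_n)\le\langle a_n,w_n\rangle$ and $g(y_n)\le\langle b_n,y_n\rangle$ are $O(R^2)$. This proves the claim. The estimates in (i) follow because
$$F(y_n)\le e_n+\|a_n\|\|G_n\|+\tfrac\ell2\|G_n\|^2.$$

*Claim 6.* The sequence $\{s_n\}$ converges weakly to a minimizer.

It is bounded, and $s_n-y_n\to0$. By weak lower semicontinuity, its weak cluster points are minimizers. Let $p,p'$ be two of them.

Both $f$ and $g$ vanish at each of these points, and $E_n$ does not depend on the choice of origin. By Claim 5 and (3.12), the sequence $V_n$ converges with either point as origin. Subtract the two versions of $V_n$, and put $h_n=\langle s_n,p-p'\rangle$. We obtain
$$n(h_n-h_{n-1})+(\alpha-1)h_n\to(\alpha-1)h$$
for some real number $h$. Equivalently,
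$$h_n-h=\frac n{n+\alpha-1}(h_{n-1}-h)+o(1/n).$$
Thus $h_n\to h$. Passing to the two subsequences gives $\|p-p'\|^2=0$, which proves (i).

*Claim 7.* Let $\ell>\ell^*$. There are an integer $P\ge2$ and an orthogonal map $U$ of a finite-dimensional space, with $U^P=I$ and no eigenvalue $1$, that have the following property. System (3.5), with $\mathbf r=0$, has a solution $s_n=U^ns$, $a_n=U^na$, and so on, such that
$$\langle a,x-U^kx\rangle>0,\qquad\langle b,y-U^ky\rangle>0\qquad(P\nmid k).\tag{3.14}$$

Fix $P$, and consider finite orthogonal sums of modes with $z^P=1$. The resulting vectors
$$\big(\langle a,x-U^{-k}x\rangle,\ \langle b,y-U^{-k}y\rangle\big)_{k=1}^{P-1}$$
form a convex cone. Suppose that, for every $P$, this cone misses the open positive orthant.

By separation and (3.6), there are finite multipliers $M^P,N^P$ whose form $Q_z$ is nonnegative at all $P$-th roots of unity other than $1$. We may take their weights to be supported in $|k|\le P/2$ and to have combined sum $1$.

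Pass to a subsequence along which all weights and both total weights converge. For each multiplier, assign the weight lost in the limit to its constant term. We obtain multipliers $(M,N)\ne(0,0)$.

For a smooth function $\chi$ on the circle and $|k|\le P/2$, the average $P^{-1}\sum_{z^P=1}\chi(z)z^{-k}$ is bounded in modulus by $\sum_{|j|\ge|k|}|\hat\chi_j|$. For fixed $k$, it tends to $\hat\chi_k$. Hence
$$\frac1P\sum_{z^P=1}\chi(z)M^P(z)\to\int\chi M\,\frac{d\omega}{2\pi},$$
and the same holds for $N$.

For fixed $a,G$, the limiting form therefore has a nonnegative integral against every nonnegative smooth function vanishing near $1$. By continuity, $(M,N)$ is a certificate for $\ell$. This contradicts $\ell>\ell^*$.

*Claim 8.* Statement (ii) holds.

Take the solution in Claim 7. For $\rho>1$ and $n\ge1$, put
$$s_n=\rho^nU^ns,\qquad a_n=\rho^nU^na,\qquad s_0=s_1.$$
Define $w_n=s_n+\zeta_nv_n$ and $G_n=(\beta_nv_n-v_{n+1})/\eta$, and define $x_n,y_n,b_n$ as in (3.5). Since $\beta_n\to1$ and $\zeta_n\to\zeta$,
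$$(x_n,y_n,b_n)=\rho^nU^n\big((x^\rho,y^\rho,b^\rho)+o(1)\big),$$
where $(x^\rho,y^\rho,b^\rho)\to(x,y,b)$ as $\rho\to1$. Fix $\rho>1$ so that the finitely many inequalities (3.14) hold for these vectors.

Averaging (3.14) over a period gives $p:=\langle b^\rho,y^\rho\rangle>0$, because $\sum_{k=0}^{P-1}U^k=0$. Consider the triples $(y_n,b_n,p\rho^{2n}/2)$. Adjoin $(0,0,0)$ with index $-\infty$. As $\max(i,j)\to\infty$,
$$\Delta_{ij}\ge\tfrac p2(\rho^i-\rho^j)^2-o\big(\rho^{2\max(i,j)}\big).$$
Thus $\Delta_{ij}\ge\kappa\|y_i-y_j\|^2$ for all but finitely many pairs. The same argument applies to $(x_n,a_n)$.

One more coordinate repairs the exceptional pairs. Run Algorithm 1 on $\mathbb R$ from $\tilde s_0=\tilde s_1=1$, with
$$\tilde f(t)=\lambda t^2/2,\qquad\tilde g(t)=t^2/2,\qquad0<\lambda<\min(1,\ell).$$
Since $\zeta_n\ge0$, the point $\tilde w_n$ is a polynomial in $\lambda$ of degree exactly $n-1$. We can therefore choose $\lambda$ so that these points are nonzero and pairwise distinct.

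The points $\tilde x_n$ and $\tilde y_n$ are fixed nonzero multiples of $\tilde w_n$. In each of the two corresponding families, with $(0,0,0)$ adjoined, $\Delta_{ij}$ is a fixed positive multiple of the squared distance between the points. In particular, it is positive for $i\ne j$.

Multiply this scalar trajectory by a large number, and its values by the square of that number. Take its orthogonal sum with the first trajectory, adding the values. Both combined families then satisfy Lemma 2.2(ii) with a positive constant.

The lemma provides strongly convex $f,g$, both minimized at $0$, such that $\nabla f$ is $\ell$-Lipschitz, $\nabla f(w_n)=a_n$, and $b_n\in\partial g(y_n)$. Hence $Tw_n=y_n$. Algorithm 1 generates the combined trajectory, whose norm is at least $\rho^n\|s\|$. Finally, $s\ne0$, since otherwise $y=0$ in (3.14).

*Claim 9.* Statement (iii) holds, and $\ell^*\le\bar\ell$.

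Let $\ell<\ell^*$, and take a periodic orbit of the iteration in (iii). Here $\mathbf r=0$. By consistency, the sum of $q_n$ over a period is nonnegative. Then (3.7) forces $G=0$. Thus $v$ is constant, and periodicity gives $v=0$.

If $\ell>\ell^*$, the families $(U^nx,U^na,\langle a,x\rangle/2)$ and $(U^ny,U^nb,\langle b,y\rangle/2)$ from Claim 7 are consistent, also after adjoining $(0,0,0)$. Lemma 2.2 gives a problem with the nonconstant periodic orbit $U^ns$.

Finally, $f(t)=\bar\ell t^2/2$ and $g=0$ give the orbit $s_n=(-1)^n$. $\square$

The next theorem compares equal and unequal inertial parameters.

**Theorem 3.3** *Let $0<\eta\le1$.*

*(i) For $\zeta=1$,*
$$\frac{4\eta(2+\eta)(4-3\eta)}{(4-\eta)^2}\le\ell^*(\eta,1)\le\frac{32}9,\qquad\lim_{\eta\to0}\frac{\ell^*(\eta,1)}\eta=2.$$
*If $\eta<3/5$, then also*
$$\ell^*(\eta,1)\le\frac{18\eta}{(3-5\eta)(1+2\eta)}.\tag{3.15}$$

*(ii) For $\zeta=1/\eta$, we have $\ell^*=4/(2+\eta)$.*

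*(iii) For $\eta\le1/4$ and $\zeta=2/\sqrt\eta$, we have $\eta^{-1/2}-1\le\ell^*\le\eta^{-1/2}$.*

*Proof* All three choices satisfy Condition 3. Use the purely imaginary variable $\sigma=2(z-1)/(z+1)$, treating $z=-1$ by continuity. Then
$$K=\frac{\eta(1+\zeta\sigma)}{\sigma^2}-\frac1{\bar\ell}=\frac{\eta(1-\sigma/2)(1+(\zeta+\frac12)\sigma)}{\sigma^2}.$$
For $t\ge1/2$ and $q=(2t-1)/(2t+1)$, the function
$$S_t:=\frac\sigma{1+t\sigma}=(1-q)^2\sum_{k\ge1}q^{k-1}(1-z^{-k})$$
and its conjugate $\bar S_t$ are multipliers. Note that $S_{1/2}=D$.

*Claim 1.* The lower bound in (i) holds.

Let $\zeta=1$ and $\tau=2/\eta-1\ge1$. Take
$$M=S_1,\qquad N=\frac{(2\tau+2)D+\bar S_\tau}{2\tau+1}=\frac{\sigma(1-(\tau+\frac12)\sigma)}{\Lambda},$$
where $\Lambda=(1+\sigma/2)(1-\tau\sigma)$. Direct expansion gives $\operatorname{Re}M=|\sigma|^2/|1+\sigma|^2$ and
$$Y-X=\frac{\sigma^2\big(\tau+\frac12+(\tau-\frac14)\sigma\big)}{(1+\sigma)\Lambda},\qquad\operatorname{Re}X=\frac{(4-3\eta)|\sigma|^2}{4|\Lambda|^2}\Big(\tau+2+\tfrac\tau2(\tau+\tfrac12)|\sigma|^2\Big).$$
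Thus (3.2) becomes
$$\ell\Big((\tau+\tfrac12)^2+(\tau-\tfrac14)^2|\sigma|^2\Big)\le(4-3\eta)\Big(\tau+2+\tfrac\tau2(\tau+\tfrac12)|\sigma|^2\Big).$$
It holds for $\ell=(4-3\eta)(\tau+2)/(\tau+\frac12)^2$, because
$$\tfrac\tau2(\tau+\tfrac12)^3-(\tau+2)(\tau-\tfrac14)^2=\tfrac18(\tau-1)^2(4\tau^2+6\tau-1)\ge0.$$
This value of $\ell$ is the stated lower bound.

*Claim 2.* The upper bounds in (i) hold.

Take any certificate for $\ell$, normalized by $m_1=1$. Claim 1 of Theorem 3.2 gives $m_2\le2$. For every integer $k$, expansion of the geometric sum gives
$$|1-z^{-k}-kD|\le\tfrac12k(k-1)|D|^2.$$
Hence
$$M=D+|D|^2h,\qquad N=D+|D|^2h',\qquad|h|,|h'|\le\tfrac12.\tag{3.16}$$

Choose $z$ with $|D|^2=\eta$, so that $K+1=-D$. Put $t=\frac12+\operatorname{Re}h\in(0,1]$. Then
$$\operatorname{Re}M=\eta t,\qquad\operatorname{Re}X\le\eta\big(1-\tfrac\eta2+\tfrac{\sqrt\eta}2\big)\le\tfrac98\eta,$$
and
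$$X-Y=D\big(1+(\bar D+\eta)h-\eta h'\big).$$
Since $|\operatorname{Im}h|\le\sqrt{t(1-t)}$, the real part of the last bracket is at least
$$1-\tfrac54\eta+\tfrac32\eta t-\sqrt{\eta t(1-t)}\ge\frac{3-5\eta+(1+2\eta)t}4.$$
Here we used $\sqrt{\eta t(1-t)}\le\eta t+(1-t)/4$.

For $\eta<3/5$, it follows that $|X-Y|^2\ge\eta t(3-5\eta)(1+2\eta)/4$. Substitution in (3.2) proves (3.15). Its right side is increasing and equals $24/7$ at $\eta=3/8$. For $\eta\ge3/8$, use $\bar\ell=4/(3\eta)\le32/9$.

*Claim 3.* The limit in (i) holds.

Evaluate a normalized certificate at $\omega=\eta^{2/3}$, and let $\eta\to0$. The estimates below are uniform over certificates.

The indices $|k|>\omega^{-1/2}$ contribute at most $2\omega^{1/2}$ to the first absolute moment of $N$. For the other indices, $1-\cos k\omega\ge(1-o(1))|k|\omega^2/2$. Thus $\operatorname{Re}N\ge(\frac12-o(1))\omega^2$.

By (3.16), $\operatorname{Re}(DN)=-\omega^2+O(\omega^3)$, and both $\operatorname{Re}M$ and $\operatorname{Re}N$ are at most $\omega^2$. Consequently,
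$$\operatorname{Re}X=\operatorname{Re}N-\frac\eta{|D|^2}\operatorname{Re}(N+DN)\le\big(\tfrac12+o(1)\big)\eta,$$
$$|X-Y|\ge|N|-3\eta=(1-o(1))\omega.$$
Now (3.2) gives $\ell\le(2+o(1))\eta$. Claim 1 gives the matching lower bound.

*Claim 4.* Statement (ii) holds.

Let $\eta\zeta=1$, so that $K+1=\eta(1+\sigma/2)(1+(\zeta-\frac12)\sigma)/\sigma^2$. Take
$$M=S_\zeta,\qquad N=\frac{4\zeta S_{\zeta-1/2}+\bar S_\zeta}{4\zeta-1}=\frac{\sigma(1-(\zeta+\frac12)\sigma)}{(1+(\zeta-\frac12)\sigma)(1-\zeta\sigma)}.$$
Then
$$Y=\frac\eta\sigma-\frac{S_\zeta}{\bar\ell},\qquad X=\frac\eta\sigma+\frac{\bar S_\zeta}{\bar\ell}.$$
The second inequality in (3.2) is therefore an equality for $\ell=\bar\ell=4/(2+\eta)$, and the first also holds. Theorem 3.2 gives the matching upper bound.

*Claim 5.* Statement (iii) holds.

Here $\zeta\ge4$ and $\eta=4/\zeta^2$. Put $t=(\zeta+1)/2$, and take
$$M=\tfrac12(D+S_{\zeta+1/2}),\qquad N=S_t.$$
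Then $(M-N)K=z^{-1}N$, so $X-Y=DN$. Moreover, $\operatorname{Re}M\ge|D|^2/4$ and
$$\operatorname{Re}X=\frac{\eta(\zeta-t)+t(1-1/\bar\ell)|\sigma|^2}{|1+t\sigma|^2}\ge t(1-1/\bar\ell)|N|^2.$$
Hence
$$\ell^*\ge\frac{\zeta+1}2\Big(1-\frac{2\zeta+1}{\zeta^2}\Big)\ge\frac\zeta2-1.$$
On the other hand, $\ell^*\le\bar\ell=\zeta^2/(2\zeta+1)\le\zeta/2$. $\square$

*Remark 3.4* Theorem 3.2 does not decide the case $cL=\ell^*$. For equal parameters and $\eta<1$, we have an exact characterization of $\ell^*$, explicit bounds, and sharp asymptotics, but no closed formula.

## 4 Signal recovery problem

Suppose that a sparse signal is observed through a matrix $A$, giving noisy data $b$. The experiment in [12] estimates the signal by solving
$$\min_x\ \tfrac12\|Ax-b\|_2^2+\|x\|_1.$$
This is (1.1) with $L=\|A\|_2^2$. The same constant is valid if each squared residual is replaced by a convex loss with a $1$-Lipschitz derivative, such as the Huber loss.

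That experiment uses $c=1/L$ and $\eta=0.9$. Its two successive extrapolations have the same direction and combine into one. Without the cutoff at iteration 1500, the combined coefficient is
$$\frac{t_{n-1}-1}{t_n}+\frac1{(5n+2)^2}\Big(1+\frac{t_{n-1}-1}{t_n}\Big).$$
Taking both $\theta_n$ and $\zeta_n$ equal to this coefficient satisfies (C1) and (C2), with $\zeta=1$ and $\alpha=3$. Since $\ell^*(0.9,1)>1.41$, Algorithm 1 converges with these parameters, and its objective error is $O(1/n^2)$. Thus the inertial Mann part of that experiment needs no cutoff.

Table 1 lists bounds from Theorems 3.2 and 3.3 for other relaxations.

**Table 1** The threshold $\ell^*$ for $cL$ (intervals are rounded outward)

| $\eta$ | $\zeta=1$ | $\zeta=1/\eta$ | $\zeta=2/\sqrt\eta$ |
|---|---|---|---|
| 0.9 | $[1.41,\,1.49]$ | $40/29$ | – |
| 0.5 | $[1.02,\,2.67]$ | $8/5$ | – |
| 0.1 | $[0.20,\,0.60]$ | $40/21$ | $[2.16,\,3.17]$ |
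| 0.01 | $[0.02,\,0.06]$ | $400/201$ | $[9,\,10]$ |

To implement any column with the FISTA sequence $\beta_n$, take
$$\zeta_n=\zeta\beta_n,\qquad\theta_n=\frac{1-\eta\zeta}{1-\eta}\,\beta_n.$$
For example, when $\eta=0.1$ and $c=1/L$, equal parameters can diverge, whereas both unequal choices are accelerated on every convex problem with a solution. The threshold concerns the whole class (1.1), and we do not claim that the divergent examples are LASSO problems. For a particular signal recovery model, $cL<\ell^*$ is a sufficient condition.
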